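\documentclass{article}
\usepackage[english]{babel}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\pf}[1]{\noindent\textit{Proof}: see Appendix A.#1. \qedsymbol\medskip}

\begin{document}
\title{Repulsion, Parsimony and Phantom Clusters in Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Repulsive priors are placed on the locations of a mixture to keep the number of clusters small. They are needed most when the population is not exactly a finite mixture, since the posterior number of components then diverges. We determine what repulsion achieves in this setting, for Gaussian location mixtures with the Jacobi--Coulomb prior of Cremaschi, Wertz and De Iorio (2023). The cluster centres converge a posteriori to the solution of a constrained electrostatic problem, which has a phase transition at an explicit ratio between the repulsion exponent and the Dirichlet parameter. Below the transition, the number of clusters differs by a bounded amount from the oracle number $k_n\sim\log n/(2\log\log n)$. For moderate repulsion it concentrates on at most two consecutive integers, which we identify. Above the transition, repulsion has the opposite of its intended effect. The number of clusters exceeds $k_n$ by a factor that can be arbitrarily large, and a positive fraction of the occupied clusters are centred where the true mixing distribution has no mass. Bayes factors always favour the weaker of two repulsion exponents. The proofs combine canonical moments, potential theory and a unitary matrix integral.

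\section{Repulsive mixtures for populations that are not finite mixtures}

A mixture model describes a population as a collection of groups, and the fitted groups are often the main output of the analysis. Let $\phi_\sigma$ be the $\mathrm N(0,\sigma^2)$ density, with $\sigma$ known, and write $f_G=\phi_\sigma*G$. We study the model
\begin{equation}\label{model}
\begin{gathered}
y_1,\dots,y_n\mid G\overset{\rm iid}{\sim}f_G,\qquad G=\sum_{i=1}^Mw_i\delta_{\theta_i},\\
M-1\sim\mathrm{Poi}(\Lambda),\qquad \bm w\mid M\sim\mathrm{Dir}(\gamma,\dots,\gamma),\\
p(\bm\theta\mid M)=\mathcal B_M^{-1}|\Delta|^{\zeta}\prod_{i=1}^M\eta(\theta_i),\qquad\Delta=\prod_{i<j}(\theta_j-\theta_i).
\end{gathered}
\end{equation}
Here $\theta_i\in(0,1)$, $\eta(\theta)=\theta^{\alpha-1}(1-\theta)^{\beta-1}$, $\alpha,\beta\ge1$ and $\zeta,\gamma,\Lambda>0$. The vectors $\bm w$ and $\bm\theta$ are independent given $M$. This is the prior of Cremaschi et al.\ (2023), whose exponent $2\zeta$ is our $\zeta$. The number $K_n\le M$ of clusters is the number of components to which some observation is allocated.

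Repulsion was introduced to remove redundant clusters (Petralia et al., 2012; Quinlan et al., 2021). When the truth is a finite mixture, redundant components can also be removed by the weights (Rousseau and Mengersen, 2011) or by the prior on $M$ (Miller and Harrison, 2018; Ohn and Lin, 2023). Song et al.\ (2025) quantify the additional effect of determinantal repulsion in that case. When the truth is not a finite mixture, Cai et al.\ (2021) prove that the posterior of $M$ diverges, without a rate. Xie and Xu (2020) obtain a bound on the posterior tail of $M$ that improves with repulsion. Cremaschi et al.\ (2023) observe such shrinkage numerically, and study the large deviations of their prior. Beraha et al.\ (2025, Section 6.1) point to the posterior asymptotics of misspecified repulsive mixtures as an open problem.

We solve this problem for model \eqref{model}. Throughout, the data are drawn from $f_0=f_{G_0}$, where
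\begin{equation}\label{ass}
\operatorname{supp}G_0=I=[a,b]\subset(0,1),\qquad G_0(d\theta)\ge c_0\,d\theta\ \text{ on }I,
\end{equation}
with $a<b$ and $c_0>0$. Atoms are allowed, so $G_0$ may be a finite mixing distribution with an arbitrarily small uniform contamination.

The benchmark is the number of components needed to fit $f_0$. For a signed measure $F$ put $\|F\|^2=\int f_F^2/f_0$, so that $\|G-G_0\|^2$ is a $\chi^2$ divergence. Let $e_j$ be the minimum of $\|G-G_0\|$ over probability measures on $[0,1]$ supported on at most $j$ points. The \emph{oracle number} balances squared bias and dimension:
\[
k=k_n=\min\{j:ne_j^2\le j\}.
\]
Ma et al.\ (2024) determine worst-case approximation numbers of this kind up to constant factors. For their role in nonparametric maximum likelihood see Polyanskiy and Wu (2020) and Han et al.\ (2026).

We find an explicit critical exponent $\zeta_c$, proportional to $\gamma$. If $\zeta<\zeta_c$, then $K_n=M=k_n+O(1)$ a posteriori. If $\zeta>\zeta_c$, then $K_n/k_n$ converges to a constant larger than one, and a positive fraction of the clusters are centred outside $I$. We call these \emph{phantom clusters}.

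Several ingredients come from elsewhere. The link between Jacobi ensembles and canonical moments is due to Dette and Studden (1997) and Killip and Nenciu (2004). Gaussian mixtures are compared through their moments as in Wu and Yang (2020). Gamboa et al.\ (2016) study large deviations of the corresponding random measures, and Dragnev and Saff (1997) study energy problems with an upper constraint, whereas ours has a lower one.

Sections \ref{s:pot} and \ref{s:can} collect the tools. Section \ref{s:eq} establishes the posterior equilibrium and its phase transition. Section \ref{s:par} sharpens the result below the transition and gives examples, and Section \ref{s:disc} concludes.

\section{General concepts of potential theory}\label{s:pot}

The following facts are classical (Szeg\H o, 1975; Saff and Totik, 1997; Simon, 2011). Let $\mu$ and $\mu_1$ be the arcsine laws of $I$ and $[0,1]$, and put $\rho=(b-a)/4$. We write $|\nu|$ for the total mass of a measure $\nu$.

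\begin{itemize}
\item \emph{Green function.} We have $\int\log|x-t|\,d\mu(t)=\log\rho+g(x)$, where $g=0$ on $I$ and
\[
g(x)=\operatorname{arccosh}\frac{|2x-a-b|}{b-a},\qquad x\notin I.
\]
A polynomial $R$ of degree $h$ satisfies $|R(x)|\le e^{hg(x)}\max_I|R|$. The Chebyshev polynomial $T_h$ of $I$, $h\ge1$, has its roots in $I$ and leading coefficient $\rho^{-h}/2$. It satisfies $|T_h|\le1$ on $I$ and $|T_h|=\cosh(hg)$ outside.

\item \emph{Energy.} For finite measures and configurations on $[0,1]$ put
\[
\cE(\nu)=\iint\log\frac1{4|x-t|}\,d\nu\,d\nu,\qquad E(\bm\theta)=\sum_{i\ne j}\log\frac1{4|\theta_i-\theta_j|}.
\]
Then $\cE(\nu)$ is the logarithmic energy of the neutral charge $\nu-|\nu|\mu_1$. It is therefore a nonnegative quadratic form that vanishes only on multiples of $\mu_1$. It is weakly lower semicontinuous, and $\mu$ is its unique minimiser among probability measures on $I$. Moreover, as $t\to\infty$,
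\begin{equation}\label{lsc}
t^{-1}\textstyle\sum_i\delta_{\theta_i}\to\nu\quad\text{implies}\quad\liminf t^{-2}E(\bm\theta)\ge\cE(\nu).
\end{equation}

\item \emph{Fekete bound.} Stieltjes' formula for the maximal discriminant gives
\begin{equation}\label{fek}
\max_{\bm\theta\in I^m}\Delta^2=m^{O(1)}\Phi_m,\qquad\Phi_m=(2m)^m\rho^{m(m-1)}.
\end{equation}
The same formula for $[0,1]$ gives $E(\bm\theta)\ge-Cm\log m$ on $[0,1]^m$.

\item \emph{Szeg\H o's theorem.} The monic orthogonal polynomials $P_j^0$ of $G_0$ satisfy
\begin{equation}\label{sz}
\int(P_j^0)^2dG_0\sim2S\rho^{2j},\qquad S=\exp\{-\mathrm{KL}(\mu\,\|\,G_0)\}>0.
\end{equation}
The empirical distribution of their zeros converges to $\mu$.
\end{itemize}

\section{Coulomb priors and canonical moments}\label{s:can}

Every $p\in[0,1]^{\mathbb N}$ is a sequence of canonical moments of a probability measure $G_p$ on $[0,1]$, and all such measures arise in this way. Put $q_l=1-p_l$, $q_0=1$, $z_l=q_{l-1}p_l$, $z_0=0$ and $Z_l=z_1\cdots z_l$. We use three standard facts (Dette and Studden, 1997; Flajolet, 1980).

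\begin{itemize}
\item[(C1)] The moment $m_j(G_p)$ is a sum over Dyck paths with $2j$ steps. The weight of a path has a factor $z_l$ for every down step from height $l$. In particular $m_l$ depends only on $p_1,\dots,p_l$, and $\partial m_l/\partial p_l=Z_l/p_l$.
\item[(C2)] $Z_l$ is the minimum of $\int R\,dG_p$ over monic $R$ of degree $l$ of the form $P^2$ ($l$ even) or $\theta P^2$ ($l$ odd). Some minimiser has all its roots in $[0,1]$.
\item[(C3)] Measures consisting of $M$ atoms in $(0,1)$ correspond bijectively to $p_1,\dots,p_{2M-1}\in(0,1)$, with $p_l=0$ afterwards. The zeros of the $h$th orthogonal polynomial are the eigenvalues of the $h\times h$ symmetric tridiagonal matrix with diagonal $z_{2j-2}+z_{2j-1}$ and off-diagonal $(z_{2j-1}z_{2j})^{1/2}$. For $h=M$ they are the atoms, and
\[
\Delta^2W=\prod_{j=1}^{M-1}Z_{2j},\qquad W=\prod_{i=1}^Mw_i.
\]
\end{itemize}
A superscript $0$ refers to $G_0$. By (C2), $z^0_{2j+1}\in[a,b]$, so \eqref{sz} gives $Z_l^0\asymp\rho^l$. Hence $p_l^0\ge z_l^0$ and $q_l^0\ge z^0_{l+1}$ are bounded away from zero.

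\subsection{The prior}

The map $(\bm\theta,\bm w)\mapsto(m_1,\dots,m_{2M-1})$ is $M!$-to-one, with confluent Vandermonde Jacobian $W\Delta^4$. By (C1) and (C3), the map from $p$ to these moments has Jacobian $(\Delta^2W)^2\prod_{j=1}^{M-1}q_{2j}/p_{2j}$. Given $M$, the prior density of $p$ is therefore
\begin{equation}\label{dens}
c_M|\Delta|^\zeta W^\gamma\prod_{i=1}^M\eta(\theta_i)\prod_{j=1}^{M-1}\frac{q_{2j}}{p_{2j}},\qquad c_M=\frac{M!\,\Gamma(M\gamma)}{\mathcal B_M\Gamma(\gamma)^M}.
\end{equation}
Selberg's formula for $\mathcal B_M$ and Stirling's formula give
\begin{equation}\label{sel}
\log(\mathcal B_{M+1}/\mathcal B_M)=-\zeta M\log4+O(\log M).
\end{equation}

\subsection{The likelihood}

We identify $F$ with $f_F$ and use the Hilbert norm $\|F\|_n=\sqrt n\,\|F\|$. Taylor expansion in $\theta$ gives $f_F=\sum_jm_j(F)\psi_j$, where $\psi_j(x)=\phi_\sigma(x)H_j(x/\sigma)/(\sigma^jj!)$ and $H_j$ is the monic Hermite polynomial for $\mathrm N(0,1)$. Put
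\[
s_l=(\sigma/\rho)^l\sqrt{l!/n},\qquad L=e^{\sqrt k}.
\]
Up to a power of $L$, the number $s_l$ is the precision with which the data determine $p_l$. Constants $C$ do not depend on $n$ and may change from line to line.

\begin{lemma}\label{l:norm}
For all $l\ge1$ and all signed measures $F$ on $[0,1]$:
\begin{itemize}
\item[(a)] $|\int R\,dF|\le e^{C\sqrt l}s_l\|F\|_n\max_I|R|$ whenever $\deg R\le l$;
\item[(b)] $|Z_l/Z_l^0-1|\le e^{C\sqrt l}s_l\|G_p-G_0\|_n$ for every $p$;
\item[(c)] $\sum_{j\ge l}j^3\binom{2j}{j-l}\|\psi_j\|_n\le e^{C\sqrt l}/(\rho^ls_l)$. For every $A$ there is $A'$ such that the terms with $j\ge l+A'\sqrt l$ sum to at most $e^{-A\sqrt l}/(\rho^ls_l)$.
\end{itemize}
\end{lemma}
\pf1

Part (c) is used with the following consequence of the reflection principle:
\begin{equation}\label{path}
\text{the paths in $m_j$ that reach height $l$ have total weight at most }Z_l\tbinom{2j}{j-l}.
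\end{equation}
Only these paths involve $p_l,p_{l+1},\dots$

\begin{lemma}\label{l:quad}
We have $|\log(\sqrt n\,e_js_{2j})|\le C\sqrt j$ for all $j$. For all large $j$:
\begin{itemize}
\item[(a)] $e_{j+1}\le Ce_j/j$;
\item[(b)] if $G$ is finitely supported, with at most $j$ atoms in $(a,b)$, then $\|G-G_0\|\ge e_{j+2}$;
\item[(c)] a measure attaining $e_j$ has exactly $j$ atoms, all in $(a,b)$.
\end{itemize}
\end{lemma}
\pf2

The first assertion gives $k\to\infty$ and $\log s_{2k}=O(\sqrt k)$, so
\[
k_n\sim\frac{\log n}{2\log\log n}.
\]
Let $\cN=\{G:\|G-G_0\|_n\le k^3\}$. By (a), $\sqrt n\,e_{k-5}>k^3$ for large $n$. Hence (b) gives
\begin{equation}\label{inner}
\text{every finitely supported $G\in\cN$ has at least $k-7$ atoms in $(a,b)$.}
\end{equation}

Next we split $p=(u,v)$, where $u$ consists of the first $l_0$ coordinates. Let $D$ be the derivative of $G_p$ with respect to $u$ at $p^0$. For $F$ of total mass zero, put $[F]=\sum_{j\ge1}j|m_j(F)|\,\|\psi_j\|_n\ge\|F\|_n$.

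\begin{lemma}\label{l:lin}
For every sufficiently large constant $A$ there are integers $l_0<l_1$, with $l_i=2k+O(\sqrt k/\log k)$, $\log s_{l_i}=O(\sqrt k)$ and $\max_{l\le l_1}s_l=O(L^{-A-1})$, such that for large $n$:
\begin{itemize}
\item[(a)] if $\|G_p-G_0\|_n\le L$, then $|p_l-p_l^0|\le L^{A-1}s_l\|G_p-G_0\|_n$ for $l\le l_1$;
\item[(b)] $L^{1-A}\max_l|t_l|/s_l\le\|Dt\|_n\le L^C\max_l|t_l|/s_l$ for $t\in\mathbb R^{l_0}$;
\item[(c)] on $\cT=\{p:|p_l-p_l^0|\le L^As_l\text{ for }l\le l_1\}$,
\[
\big[G_{u,v}-G_{u^0,v}-D(u-u^0)\big]\le1/L.
\]
\end{itemize}
\end{lemma}
\pf3

We fix such an $A$ and put $h=\lfloor l_1/2\rfloor$. On $\cT$ and for $l\le l_1$, the numbers $p_l,q_l$ are bounded away from zero and $Z_l=Z_l^0(1+O(k/L))$.

Because $D$ does not depend on $M$, integrating out $u$ produces the same factor for every number of components. Let $\ell_n(G)=\sum_i\log(f_G/f_0)(y_i)$ and $d(v)=\min_u\|G_{u,v}-G_0\|_n$.

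\begin{lemma}\label{l:lik}
There are random variables $\cC_n$, not depending on the prior, such that the following hold with probability tending to one.
\begin{itemize}
\item[(a)] $\ell_n\le-k^3$ outside $\cN$, and $\ell_n(G)\ge-k$ if $\|G-G_0\|_n\le1$.
\item[(b)] $\log\cC_n=\sum_{l\le l_0}\log s_l+O(k^{3/2})=O(k^2\log k)$.
\item[(c)] For all $v$ with $d(v)\le k^3$, writing $U_v=\{u:\|G_{u,v}-G_0\|_n\le k^4\}$,
\[
\Big|\log\int_{U_v}e^{\ell_n(G_{u,v})}du-\log\cC_n+\tfrac12d(v)^2\Big|\le k^{1/3}(d(v)+1).
\]
\end{itemize}
\end{lemma}
\pf4

\section{Posterior Equilibrium}\label{s:eq}

We say that a sequence of events holds \emph{a posteriori} if its posterior probability tends to one in probability under $f_0$. Put $\nu_G=k_n^{-1}\sum_{i\le M}\delta_{\theta_i}$ and
\[
\cI(\nu)=\frac\zeta2\,\cE(\nu)+2\gamma\int g\,d\nu.
\]
The first term is the Coulomb energy. The second is the Dirichlet cost of giving an atom at $x$ a weight of about $e^{-2kg(x)}$, the largest that the data tolerate. The data also impose the constraint $\nu\ge\mu$. Define
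\[
g_*=\max\{g(0),g(1)\},\qquad\lambda=\zeta\log\frac1{b-a},\qquad\zeta_c=\frac{2\gamma\,g_*}{g_*+\log(b-a)}.
\]
Since $\operatorname{arccosh}t>\log t$ for $t>1$, we have $2\gamma<\zeta_c<\infty$. The inequality $\zeta<\zeta_c$ is equivalent to $(\zeta-2\gamma)g_*<\lambda$.

\begin{theorem}\label{t:eq}
Assume \eqref{model} and \eqref{ass}. Among finite measures $\nu\ge\mu$ on $[0,1]$, the functional $\cI$ has a unique minimiser $\nu^*$. For every weak neighbourhood $U$ of $\nu^*$ and every $\epsilon>0$, a posteriori
\[
\nu_G\in U,\qquad\Big|\frac M{k_n}-|\nu^*|\Big|<\epsilon,\qquad\Big|\frac{K_n}{k_n}-|\nu^*|\Big|<\epsilon.
\]
If $\zeta\le\zeta_c$, then $\nu^*=\mu$. If $\zeta>\zeta_c$, then $|\nu^*|>1$ and $\nu^*([0,1]\setminus I)>0$. Both of these masses tend to infinity as $\zeta/\gamma\to\infty$.
\end{theorem}

The limit depends on $G_0$ only through its support. The proof rests on three further lemmas. Let $\Pi$ be the prior, put $\cM_n(\mathcal A)=\int_{\mathcal A}e^{\ell_n}d\Pi$, and let $\cM_n$ be the integral over all $G$. Bounds on these quantities are understood to hold on the event of Lemma \ref{l:lik}.

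\begin{lemma}\label{l:var}
The minimum of $\cI$ over all probability measures on $[0,1]$ is positive. The minimiser $\nu^*$ exists, is unique, and has the properties stated in the last three sentences of Theorem \ref{t:eq}.
\end{lemma}
\pf5

\begin{lemma}\label{l:low}
$\cM_n\ge\cC_n\exp\{-k^2\cI(\nu^*)-o(k^2)\}$.
\end{lemma}
\pf6

\begin{lemma}\label{l:up}
Let $G\in\cN$ consist of $M$ atoms in $(0,1)$. Then $M>h$ and $w_i\le8e^{-2hg(\theta_i)}$. Along any sequence of such measures, every weak limit of $\nu_G$ dominates $\mu$. If $\mathcal A\subset\cN$ consists of measures with $m\le k^3$ atoms, then
\begin{equation}\label{up}
\cM_n(\mathcal A)\le\cC_nk^{Cm}\sup_{\mathcal A}\Big\{e^{-(\zeta/2-1/m)E(\bm\theta)}\,W^{\gamma-1/m}\Big\}.
\end{equation}
\end{lemma}
\pf7

\begin{proof}[Proof of Theorem \ref{t:eq}]
Lemmas \ref{l:lik} and \ref{l:low} give $\cM_n\ge e^{-Ck^2\log k}$, so $G\in\cN$ a posteriori. Also $\mathbb E\,\cM_n(M>k^3)=\Pi(M>k^3)\le e^{-k^3}$. By Markov's inequality, the set $\{M>k^3\}$ is negligible.

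Let $k\le m\le k^3$ and put $X=E(\bm\theta)+Cm\log m\ge0$. By the bound on the weights, the logarithm of the expression in braces in \eqref{up} is at most
\[
Cm\log k-\frac km\Big(\frac\zeta4X+\frac\gamma2m\sum_ig(\theta_i)\Big).
\]
By \eqref{lsc} and the first assertion of Lemma \ref{l:var}, the bracket is at least $m^2/C$. Hence $\cM_n(\cN\cap\{M=m\})\le\cC_ne^{-km/C}$. Comparison with Lemma \ref{l:low} gives $M\le C_1k$ a posteriori, for some constant $C_1$.

Measures of mass at most $C_1$ form a weakly compact set, and $h/k\to1$. For any closed set $\mathcal K$, Lemma \ref{l:up} and \eqref{lsc} therefore give
\begin{equation}\label{ldp}
\limsup\frac1{k^2}\log\frac{\cM_n(G\in\cN,\ M\le C_1k,\ \nu_G\in\mathcal K)}{\cC_n}\le-\inf_{\nu\in\mathcal K,\ \nu\ge\mu,\ |\nu|\le C_1}\cI(\nu).
\end{equation}
If $\nu^*\notin\mathcal K$, the infimum exceeds $\cI(\nu^*)$. With Lemma \ref{l:low}, this proves the assertions on $\nu_G$ and $M$.

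If $\epsilon k$ of the weights are below $n^{-1/2}$, then $k^{-2}\log W\to-\infty$. By \eqref{up}, this event is negligible. Given $G$ and the data, the allocations are independent, and an observation in $[0,1]$ goes to component $i$ with probability at least $w_ie^{-1/(2\sigma^2)}$. With probability tending to one there are at least $n/C$ such observations. A component with $w_i\ge n^{-1/2}$ is then empty with probability at most $e^{-\sqrt n/C}$. Thus a posteriori all such components are occupied, which proves the assertion on $K_n$.
\end{proof}

\begin{corollary}\label{c:bf}
Let $\cM_n'$ and $\cI'$ correspond to an exponent $\zeta'\in(0,\zeta)$, with the other hyperparameters unchanged. Then, in probability,
\[
k_n^{-2}\log(\cM_n'/\cM_n)\to\min_{\nu\ge\mu}\cI-\min_{\nu\ge\mu}\cI'>0.
\]
\end{corollary}
\begin{proof}
The limit follows from \eqref{ldp} and Lemma \ref{l:low}, since $\cC_n$ does not depend on the prior. No multiple of $\mu_1$ dominates $\mu$, because the density of $\mu$ is unbounded near $a$. So $\cE(\nu^*)>0$ and $\cI'(\nu^*)<\cI(\nu^*)$.
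\end{proof}

\section{Parsimony Below the Critical Repulsion}\label{s:par}

Below the transition, the error $o(k_n)$ in Theorem \ref{t:eq} can be replaced by a constant.

\begin{theorem}\label{t:par}
Assume \eqref{model} and \eqref{ass}.
\begin{itemize}
\item[(i)] If $\zeta<\zeta_c$, there is a constant $C$ such that a posteriori $K_n=M$ and $|M-k_n|\le C$.
\item[(ii)] If $\zeta\le2\gamma$, then for every $\epsilon\in(0,1)$, a posteriori
\begin{equation}\label{rule}
ne_M^2\le(2+\epsilon)\lambda k_n\quad\text{and}\quad ne_{M-1}^2\ge(2-\epsilon)\lambda k_n.
\end{equation}
\end{itemize}
\end{theorem}

By Lemma \ref{l:quad}(a), for large $n$ at most two consecutive integers satisfy \eqref{rule}, and they are within one of $k_n$. Exactly one does, unless $|ne_j^2-2\lambda k_n|\le\epsilon\lambda k_n$ for some $j$. The same lemma shows that any mixture within $(\log n)^{O(1)}/\sqrt n$ of $f_0$ in the norm $\|\cdot\|$ needs $k_n-O(1)$ components. In this sense the subcritical posterior is as parsimonious as possible.

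The proof requires the marginal likelihood up to a factor $e^{o(k)}$. By Theorem \ref{t:eq}, there are $\epsilon_n\to0$ such that a posteriori $G$ belongs to
\[
\cN'=\{G\in\cN:\nu_G\text{ is within $\epsilon_n$ of $\mu$ in bounded Lipschitz distance}\}.
\]
In particular $M=k+o(k)$ on $\cN'$.

\begin{lemma}\label{l:fine}
There are numbers $a_m=a_{m,n}>0$, with $\log(a_{m+1}/a_m)=-\lambda m+O(\log m)$, such that the following hold.
\begin{itemize}
\item[(a)] For fixed $0<\delta\le\min(\gamma,\zeta/2)$, uniformly in $m$,
\[
\log\frac{\cM_n(\cN'\cap\{M=m\})}{\cC_na_m}\le(\zeta-2\delta)g_*k(m-k+7)-\frac{1-o(1)}2ne_m^2+o(k)(1+|m-k|).
\]
If we also require $\min_iw_i\le n^{-1/2}$, the right side may be reduced by $(\gamma-\delta)(\frac12\log n-Ck)$.
\item[(b)] If $|j-k|\le1$ and $ne_j^2=O(k)$, then $\cM_n\ge\cC_na_j\exp\{-ne_j^2/2-o(k)\}$.
\end{itemize}
\end{lemma}
\pf8

\begin{proof}[Proof of Theorem \ref{t:par}]
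By \eqref{inner}, $M\ge k-7$ on $\cN'$. Take $\delta=\min(\gamma,\zeta/2)$ and $j=k$ in Lemma \ref{l:fine}. For $m\ge k$, the posterior probability of $\cN'\cap\{M=m\}$ is at most
\[
\exp\big\{Ck-\big(\lambda-(\zeta-2\delta)g_*-o(1)\big)k(m-k)\big\}.
\]
As $\lambda>(\zeta-2\delta)g_*$, summation gives $|M-k|\le C$. Now halve $\delta$. The second part of (a) bounds the posterior probability that $|M-k|\le C$, $G\in\cN'$ and $\min w_i\le n^{-1/2}$ by $e^{Ck}n^{-\gamma/4}\to0$. The allocation argument of Section \ref{s:eq} then gives $K_n=M$.

For (ii), take $\delta=\zeta/2$ and let $j$ be the least integer with $ne_j^2\le2\lambda k$. Then $|j-k|\le1$. For $|m-k|\le C$, the posterior probability of $\cN'\cap\{M=m\}$ is at most
\[
\exp\Big\{-\lambda k(m-j)-\frac{1-o(1)}2ne_m^2+\frac12ne_j^2+o(k)\Big\}.
\]
This tends to zero if $m\ge j+2$, and if $m=j+1$ and $ne_j^2<(2-\epsilon)\lambda k$. For $m<j$ we have $e_j=o(e_m)$, and $ne_m^2\ge k^3/C$ when $m\le j-2$. So the bound also tends to zero if $m\le j-2$, and if $m=j-1$ and $ne_m^2>(2+\epsilon)\lambda k$. In all remaining cases \eqref{rule} holds.
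\end{proof}

\subsection{Examples}

\paragraph{Two contaminated groups.}
Let $G_0$ put mass $0.495$ at each of $1/4$ and $3/4$, and spread the rest uniformly between them. Then $g_*=\operatorname{arccosh}2$ and $\zeta_c\approx4.22\gamma$. With $\gamma=1$, the exponents $\zeta=1$ and $\zeta=2$ give concentration on at most two values, and $\zeta=4$ gives $K_n=k_n+O(1)$. The exponent $\zeta=5$ gives a number of order $\log n/\log\log n$ of occupied clusters outside $[1/4,3/4]$.

\paragraph{Sparse weights.}
A small Dirichlet parameter is another common device for reducing the number of clusters. In the same example, $\gamma=0.01$ gives $\zeta_c\approx0.042$, so all the exponents above are supercritical. Combining the two devices increases the number of clusters: small weights become cheap, and the gas lowers its energy by placing lightly weighted atoms outside $I$.

\section{Discussion}\label{s:disc}

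Coulomb repulsion gives the smallest number of clusters compatible with the data, up to an additive constant, provided that $\zeta<\zeta_c$. The choice $\zeta\le2\gamma$ guarantees this without knowledge of $I$. The clusters should nevertheless not be read as subpopulations, since their centres follow the arcsine law whatever the shape of $G_0$. Nor does $\zeta$ measure a feature of the population. By Corollary \ref{c:bf}, a hyperprior on finitely many positive exponents leads to a posterior that selects the smallest.

The results are asymptotic, and $k_n$ grows very slowly. They concern univariate Gaussian kernels with known variance, the Jacobi family of priors, and mixing distributions supported on one interval. We have not treated independent locations ($\zeta=0$), the Hermite and Laguerre families, or the size of $M-k_n$ at $\zeta=\zeta_c$.

\section*{Appendix A: Proofs}

We repeatedly use $s_i/s_l\le(\rho/\sigma)^{l-i}/\sqrt{(l-i)!}$ for $i\le l$. It gives, for each fixed $B$,
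\begin{equation}\label{ssum}
\sum_{i\le l}B^{l-i}s_i=O(s_l).
\end{equation}

\subsection*{A.1: Proof of Lemma \ref{l:norm}}

Let $\cF$ be the Hilbert space of entire functions $R=r*\phi_\sigma$ with real $r\in L^2(f_0)$, normed by $\|R\|_\cF=\|r\|_{L^2(f_0)}$. Then $\|F\|=\sup\{\int R\,dF:\|R\|_\cF\le1\}$. Expanding $r$ in Hermite polynomials about each $\theta$ gives
\begin{equation}\label{fock}
\|R\|_\cF^2=\int\sum_j\frac{\sigma^{2j}R^{(j)}(\theta)^2}{j!}\,dG_0(\theta)=\iint_{\mathbb C}|R(z)|^2\frac{e^{-|z-\theta|^2/\sigma^2}}{\pi\sigma^2}\,d^2z\,dG_0(\theta).
\end{equation}
Conversely, a real entire function for which \eqref{fock} is finite lies in $\cF$. Indeed, the Hermite series define $r$ for almost every $\theta$, and they agree because Gaussian convolution is injective.

If $R$ is monic of degree $l$ with roots in $[0,1]$, then $|R^{(l-i)}|\le l!/i!$ on $[0,1]$. Hence
\[
\|R\|_\cF^2\le\sigma^{2l}l!\sum_i\frac{(l/\sigma^2)^i}{i!^2}\le\sigma^{2l}l!\,e^{2\sqrt l/\sigma},
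\]
and so $|\int R\,dF|\le e^{\sqrt l/\sigma}\rho^ls_l\|F\|_n$. For (a), expand $R$ in the $T_i$, with coefficients bounded by $2\max_I|R|$, and use \eqref{ssum}. For (b), apply the bound to the minimisers in (C2) for $G_p$ and for $G_0$.

For (c), note that $\phi_\sigma/f_0\le Ce^{|x|/\sigma^2}$. For a standard normal $Y$, the same Hermite expansion gives
\[
\mathbb E[H_j(Y)^2e^{tY}]=e^{t^2/2}\,\mathbb EH_j(Y+t)^2\le j!\,e^{t^2/2+2|t|\sqrt j}.
\]
Thus $\|\psi_j\|_n\le e^{C\sqrt j}/(\rho^js_j)$ for $j\ge1$. Write $j=l+i$, and use $\binom{2j}i\le(2j)^i/i!$ and $j!/l!\ge(j/e)^i$. The $j$th term in (c) is then at most
\[
\frac{e^{C\sqrt l}}{\rho^ls_l}\cdot\frac{(C\sqrt l)^i+(C\sqrt i)^i}{i!}.
\]
Summing over $i$ gives the first claim. For $i\ge A'\sqrt l$ with $A'$ large, the second factor is at most $2e^{-i}$, which gives the second claim. \qed

\subsection*{A.2: Proof of Lemma \ref{l:quad}}

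A measure supported on at most $j$ points has $Z_{2j}=0$, so Lemma \ref{l:norm}(b) bounds $e_j$ from below. For the upper bound, replace $p^0_{2j}$ by $0$ and use \eqref{path} and Lemma \ref{l:norm}(c). This proves the first assertion. The others need estimates that lose only a constant.

Let $\omega$ be monic of large degree $l$, with roots $\bm x\in[0,1]^l$. Put
\[
\cF_\omega=\{R\in\cF:R/\omega\text{ is entire}\},\qquad\kappa(\omega)=\sup_{R\in\cF_\omega,\ \|R\|_\cF\le1}\ \max_{[0,1]}|R/\omega|.
\]

\emph{Step 1: division.} For $t\in[0,1]$ we claim that
\begin{equation}\label{div}
\kappa\big((\theta-t)\omega\big)\le Cl^{-1/2}\kappa(\omega).
\end{equation}
Let $R\in\cF_\omega$ and $r=\sigma\sqrt l/4$. The maximum principle for $R/\omega$, followed by subharmonicity and \eqref{fock}, gives
\[
\max_{|z|\le r}|R|^2\le9^{-l}\max_{|z|=4r}|R|^2\le C9^{-l}e^{(4r+2)^2/\sigma^2}\|R\|_\cF^2\le\tfrac12\|R\|_\cF^2.
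\]
At least half of the last integral in \eqref{fock} thus comes from $|z|>r$. Therefore $\|(\theta-t)R\|_\cF^2\ge\frac12(r-1)^2\|R\|_\cF^2$. Every element of $\cF_{(\theta-t)\omega}$ has the form $(\theta-t)R$ with $R\in\cF_\omega$, so \eqref{div} follows.

\emph{Step 2: a Harnack inequality.} The reproducing kernel of $\cF$ is
\[
K(\theta,\theta')=e^{-(\theta^2+\theta'^2)/(2\sigma^2)}\int e^{(\theta+\theta')t/\sigma^2-V(t)}dt,\qquad e^{-V}=\phi_\sigma^2/f_0.
\]
Here $\sigma^2V'(t)=t+\bar\theta(t)$, where $\bar\theta(t)=\int\theta\phi_\sigma(t-\theta)dG_0/f_0(t)\in[0,1]$. Let
\[
\Psi(\bm x;\bm x')=\frac{\det[K(x_i,x_j')]}{\Delta(\bm x)\Delta(\bm x')},
\]
extended by continuity to repeated points. The formula of Harish-Chandra (1957) states that $\det[e^{x_it_j}]/(\Delta(\bm x)\Delta(\bm t))$ is a positive multiple of $\int e^{\operatorname{tr}(\bm xU\bm tU^*)}dU$. Here $dU$ is Haar measure on the unitary group, and vectors are read as diagonal matrices. Together with the formulas of Andr\'eief and Weyl, it shows that $\Psi$ is a positive multiple of
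\[
e^{-(|\bm x|^2+|\bm x'|^2)/(2\sigma^2)}\iint\exp\big\{\sigma^{-2}\operatorname{tr}\big((\bm x+U\bm x'U^*)T\big)-\operatorname{tr}V(T)\big\}\,dT\,dU,
\]
where $T$ ranges over Hermitian matrices. In particular $\Psi>0$. Take expectations under the normalised integrand and integrate by parts in $T_{ii}$. For $\bm x'$ with entries in $[0,1]$, this gives
\[
\sigma^2\partial_{x_i}\log\Psi=\mathbb ET_{ii}-x_i=\mathbb E\big[(U\bm x'U^*)_{ii}-\bar\theta(T)_{ii}\big]\in[-1,1].
\]
The symmetric bound holds for $\partial_{x_i'}$.

Let $R_t\in\cF_\omega$ represent the functional $R\mapsto(R/\omega)(t)$. On $\cF_\omega$ this functional is the divided difference at $(\bm x,t)$. Taking a Schur complement in the Gram matrix of divided differences gives
\[
(R_t/\omega)(\theta)=\langle R_t,R_\theta\rangle_\cF=\frac{\Psi(\bm x,\theta;\bm x,t)}{\Psi(\bm x;\bm x)}.
\]
Since $\kappa(\omega)=\max_t\|R_t\|_\cF$, the derivative bound yields, for $\theta,t\in[0,1]$,
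\begin{equation}\label{har}
e^{-2/\sigma^2}\kappa(\omega)^2\le(R_t/\omega)(\theta)\le\kappa(\omega)^2.
\end{equation}

\emph{Step 3: quadrature.} Suppose that, for one choice of sign, $\pm\omega\ge0$ on $I$ and $\pm\omega\le0$ on the support of $G$. Testing against $R_t$ and using \eqref{har} gives
\[
\kappa(\omega)\int|\omega|\,dG_0\le C\|G-G_0\|.
\]
Let $m=\lfloor l/2\rfloor+1$ and $\tilde\omega=(\theta-t)^{2m-l}\omega$. Since $\Psi>0$, the $2m$-dimensional space $\cF_{\tilde\omega}^\perp$ is a Chebyshev system on $I$. As $G_0$ has infinite support, some positive measure $G'$ with $m$ atoms in $I$ integrates this space exactly as $G_0$ does (Karlin and Studden, 1966, Chapter II). The space contains $R_t$, so \eqref{har} gives $\int|\omega|dG'\le C\int|\omega|dG_0$. Only test functions in $\cF_{\tilde\omega}$ contribute to $\|G'-G_0\|$. Hence, by \eqref{div},
\[
\|G'-G_0\|\le\kappa(\tilde\omega)\int|\omega|\,d(G'+G_0)\le Cl^{-(2m-l)/2}\|G-G_0\|.
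\]
The mass of $G'$ is within $\|G'-G_0\|$ of one, and probability measures on $[0,1]$ have bounded norm. Normalising $G'$ therefore costs only a constant factor, and
\begin{equation}\label{dual}
e_m\le Cl^{-(2m-l)/2}\|G-G_0\|.
\end{equation}

For (a), let $G$ attain $e_j$ and take $\omega=P^2$, where $P$ has degree $j$ and vanishes at the atoms. For (b), take $\omega=(\theta-a)(\theta-b)P^2$, where $P$ has degree $j$ and vanishes at the atoms in $(a,b)$. For (c), a minimiser has exactly $j$ atoms by (a). If one of them is at least $b$, take $\omega=(\theta-b)P^2$, where $P$ vanishes at the other $j-1$. Then \eqref{dual} gives $e_j\le Cj^{-1/2}e_j$, which is false for large $j$. An atom at most $a$ is excluded in the same way. \qed

\subsection*{A.3: Proof of Lemma \ref{l:lin}}

For a constant $B$, let $l(B)$ be the largest $l$ with $s_l\le L^{-B}$. Since $s_l/s_{l-1}=\sigma\sqrt l/\rho$ and $\log s_{2k}=O(\sqrt k)$, we have $l(B)=2k+O(\sqrt k/\log k)$ and $s_{l(B)}\ge L^{-B-1}$. Put $l_1=l(A+1)$.

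Lemma \ref{l:norm}(b) gives $|Z_l/Z_l^0-1|\le\epsilon_l:=L^{C_0}s_l\|G_p-G_0\|_n$ for $l\le3k$, with $C_0$ independent of $A$. If $A\ge C_0+2$, then $\epsilon_l=O(L^{-2})$ for $l\le l_1$ under the hypothesis of (a). From $p_l=Z_l/(Z_{l-1}q_{l-1})$ we obtain inductively
\[
|p_l-p_l^0|\le C\big(\epsilon_l+|p_{l-1}-p_{l-1}^0|\big).
\]
By \eqref{ssum}, this gives $|p_l-p_l^0|\le C'\epsilon_l$, and (a) follows. Applying (a) along a line through $p^0$ gives the lower bound in (b).

The weight of a path in $m_j$ is a monomial of degree at most $2j$ in the $p_i$ and $q_i$. On $\cT$, each derivative $\partial_l$ with $l\le l_1$ therefore costs at most a factor $Cj$, and it annihilates paths that do not reach height $l$. With \eqref{path} and Lemma \ref{l:norm}(c), this gives the upper bound in (b).

For $p\in\cT$ and $l\le l_1$, we claim that
\[
[\partial_lG_p-\partial_lG_{p^0}]\le L^{C_1},
\]
where $C_1$ may depend on $A$ but not on $l$. Paths reaching height $l_1$ contribute at most $L^C/s_{l_1}$ to either derivative. The other paths involve only $p_1,\dots,p_{l_1}$. By the mean value theorem on the convex set $\cT$, they contribute at most $\sum_{i\le l_1}|p_i-p_i^0|L^C/s_i\le L^{A+C+1}$ to the difference. This proves the claim.

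Integrating from $u^0$ to $u$ bounds the left side of (c) by $L^{A+C_1}\sum_{l\le l_0}s_l$. It remains to take $l_0=l(A+C_1+2)$. \qed

\subsection*{A.4: Proof of Lemma \ref{l:lik}}

\emph{Step 1: localisation.} Put $r_G=f_G/f_0-1$. Choose $T=C\sqrt{\log n}$ so that $\int_{|x|>T}(f_G+f_0)^2/f_0\le n^{-2}$ for all $G$. With probability tending to one, all observations lie in $[-T,T]$. On this interval $\phi_\sigma/f_0$ and $f_G/f_0$ are at most $n^{o(1)}$. We claim that
\begin{equation}\label{sup}
\|G-G_0\|\le n^{-1/3}\quad\text{implies}\quad\max_{|x|\le T}|r_G|\le n^{-1/5}.
\end{equation}
Use the expansion in the $\psi_j$ and the bound $|H_j(t)|\le(|t|+\sqrt j)^j$. For $j\le k$, Appendix A.1 gives $|m_j(G-G_0)|\le\sigma^j\sqrt{j!}\,L^Cn^{-1/3}$. These terms contribute at most $n^{-1/3+o(1)}(C\log n/k)^{k/2}=n^{-1/3+o(1)}$. For $j>k$ use $|m_j(G-G_0)|\le1$. The $j$th term is then at most $n^{o(1)}k^{-(1/2-o(1))j}$, and these terms sum to at most $n^{-1/4+o(1)}$. This proves \eqref{sup}.

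Let $H^2=\int(\sqrt{f_G}-\sqrt{f_0})^2$. Then
\[
\|G-G_0\|^2\le H^2\max_{|x|\le T}\big(1+\sqrt{f_G/f_0}\big)^2+n^{-2}.
\]
If $nH^2\le k^4$, this first gives the hypothesis of \eqref{sup}, and then $G\in\cN$. The Hellinger bracketing entropy of the model is $O(\log^2(1/\epsilon))$ (Ghosal and van der Vaart, 2001, Theorem 3.1). By Wong and Shen (1995, Theorem 1), it follows that $\ell_n\le-k^4/C$ uniformly on $\{nH^2>k^4\}$, with probability tending to one. This proves the first part of (a).

\emph{Step 2: quadratic expansion.} Consider the ball $\|G-G_0\|_n\le k^4$. Round the first $20k$ moments to multiples of $n^{-6}$. By the bounds above, this produces an $n^{-3}$-net of the functions $r_G$ in the uniform norm on $[-T,T]$, with at most $e^{Ck\log n}$ elements chosen in the ball. By \eqref{sup} and Bernstein's inequality, $\sum_ir_G(y_i)^2\mathbf 1_{\{|y_i|\le T\}}$ deviates from its mean by more than $n^{-1/10}$ with probability at most $2\exp\{-n^{1/5}/(Ck^8)\}$. A union bound and Taylor's formula give, uniformly on the ball,
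\begin{equation}\label{lan}
\ell_n(G)=\mathbb W(G-G_0)-\tfrac12\|G-G_0\|_n^2+o_P(1),
\end{equation}
where $\mathbb W(f)=\sum_i(f/f_0)(y_i)-n\int f$. The map $\mathbb W$ is linear, and $\mathbb E\,\mathbb W(f)^2\le\|f\|_n^2$.

\emph{Step 3: the noise.} Let $\mathsf P$ be the orthogonal projection onto the range of $D$, and put $\mathsf Q=1-\mathsf P$. On any fixed subspace of dimension $N$, the squared norm of the functional $\mathbb W$ has expectation at most $N$. So its representer $\xi$ on the range of $D$ satisfies $\|\xi\|_n\le k^{3/4}$ with probability tending to one. Chebyshev's inequality and $\sum j^{-2}<\infty$ give
\[
\sup_{j\ge1}\frac{|\mathbb W(\psi_j)|+|\mathbb W(\mathsf Q\psi_j)|}{j\|\psi_j\|_n}=O_P(1).
\]
Errors of size $1/L$ in the norm $[\,\cdot\,]$ are thus uniformly negligible for $\mathbb W$ and $\mathbb W\circ\mathsf Q$.

Put $F_v=G_{u^0,v}-G_0$. Its first $l_0$ moments vanish, and \eqref{path} gives $|m_j(F_v)|\le Z^0_{l_0}\binom{2j}{j-l_0}$. By Lemma \ref{l:norm}(c), there is a constant $A'$ such that every $F_v$ is within $1/L$, in the norm $[\,\cdot\,]$, of the span of $\{\psi_j:l_0<j\le l_0+A'\sqrt k\}$. The image of this span under $\mathsf Q$ has dimension $O(\sqrt k)$. Hence, with probability tending to one,
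\begin{equation}\label{noise}
|\mathbb W(\mathsf QF_v)|\le k^{0.3}(\|\mathsf QF_v\|_n+1)\quad\text{for all }v.
\end{equation}

\emph{Step 4: integration.} Suppose $d(v)\le k^3$, and put $x(u)=D(u-u^0)+\mathsf PF_v$. For $u\in U_v$, Lemma \ref{l:lin} and \eqref{lan} give
\begin{equation}\label{gauss}
\ell_n(G_{u,v})=\tfrac12\|\xi\|_n^2-\tfrac12\|x(u)-\xi\|_n^2+\mathbb W(\mathsf QF_v)-\tfrac12\|\mathsf QF_v\|_n^2+o_P(1).
\end{equation}
Let $u'$ attain $d(v)$, so that $\|x(u')\|_n\le k^3+1$. If $\|x(u)\|_n\le k$, then $\|D(u-u')\|_n\le2k^3$. Parts (a) and (b) of Lemma \ref{l:lin} give $(u,v)\in\cT$, and part (c) then gives $u\in U_v$. Applying part (c) to $u'$ and to the solution of $x(u)=0$ shows that $|d(v)-\|\mathsf QF_v\|_n|\le1/L$.

The set $\{\|x\|_n\le k\}$ carries at least half the mass of the Gaussian in \eqref{gauss}. So (c) follows from \eqref{noise}, with
\[
\cC_n=e^{\|\xi\|_n^2/2}(2\pi)^{l_0/2}\det(D^*D)^{-1/2}.
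\]
Part (b) follows from Lemma \ref{l:lin}(b). Finally, if $\|G-G_0\|_n\le1$, then $\|x(u)\|_n$ and $\|\mathsf QF_v\|_n$ are at most $2$, and \eqref{gauss} gives $\ell_n\ge-k$. \qed

\subsection*{A.5: Proof of Lemma \ref{l:var}}

The functional $\cI$ is lower semicontinuous. Its two terms cannot both vanish at a probability measure, since $\int g\,d\mu_1>0$. Its minimum over probability measures is therefore positive. As $\cI(t\nu)\ge t\cI(\nu)$ for $t\ge1$, its sublevel sets have bounded mass, and $\nu^*$ exists. By convexity, two minimisers differ by a multiple of $\mu_1$. Since $\cI$ is strictly increasing in that direction, they coincide.

The potential of $\mu$ gives, for $\tau\ge0$,
\begin{equation}\label{exp}
\cI(\mu+\tau)-\cI(\mu)=\int\big(\lambda-(\zeta-2\gamma)g\big)\,d\tau+\frac\zeta2\cE(\tau).
\end{equation}
If $\zeta\le\zeta_c$, both terms are nonnegative, so $\nu^*=\mu$. If $\zeta>\zeta_c$, the integrand is negative on some interval. A small multiple of Lebesgue measure there makes \eqref{exp} negative, so $\tau^*=\nu^*-\mu\ne0$. Since \eqref{exp} is negative at $\tau^*$,
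\[
\nu^*([0,1]\setminus I)\ge\frac{\lambda}{\zeta g_*}\,|\tau^*|.
\]

It remains to let $\zeta/\gamma\to\infty$. As $t\to\infty$, the admissible measure $t\mu_1+(\mu-t\mu_1)_+$ has energy $\cE((\mu-t\mu_1)_+)\to0$, by dominated convergence. Comparing with these measures shows that $\cE(\nu^*)\to0$. If $|\nu^*|$ stayed bounded along a subsequence, a weak limit would be a multiple of $\mu_1$ dominating $\mu$. No such multiple exists, so $|\nu^*|\to\infty$. The last display then applies, as $\lambda/\zeta$ is constant. \qed

\subsection*{A.6: Proof of Lemma \ref{l:low}}

It suffices to prove the bound with $\cI(\mu+\tau)$ in place of $\cI(\nu^*)$, where $\tau$ has a bounded density and compact support in $(0,1)$. Indeed, contract $\nu^*-\mu$ slightly towards $1/2$ and then mollify it. Mollification does not increase the energy, and the linear term in \eqref{exp} is weakly continuous. By Lemma \ref{l:lik}, it is then enough to show that
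\begin{equation}\label{mass}
\Pi(\|G-G_0\|_n\le1)\ge\exp\{-k^2\cI(\mu+\tau)-o(k^2)\}\prod_{l\le l_0}s_l.
\end{equation}

\emph{Step 1: a set of moment vectors.} Let $m$ be the least integer with $s_{2m-1}\ge L^{A_1}$, so that $m=k+O(\sqrt k)$. Consider the box
\[
|p_l-p_l^0|\le L^{-A_2}s_l\quad(l<2m),\qquad p_l=p_l^0\quad(l\ge2m).
\]
We choose first $A_1$ and then $A_2$ large. As in Appendix A.3, $\|G_p-G_0\|_n\le L^{C-A_2}$ on the box. By \eqref{path} and Lemma \ref{l:norm}(c), any $G$ sharing its first $2m-1$ moments with $G_p$ has $\|G-G_0\|_n\le1$. By Lemma \ref{l:norm}(a),
\[
\Big|\int R\,d(G_p-G_0)\Big|\le k^{-7}\max_I|R|,\qquad\deg R<2m.
\]
By (C1), these moment vectors fill a set of volume $\rho^{2k^2}e^{o(k^2)}\prod_{l\le l_0}s_l$.

\emph{Step 2: additional atoms.} Put $N=\lfloor|\tau|k\rfloor$. Take any $t_1,\dots,t_N\in(0,1)$ at distance at least $k^{-3}$ from the zeros of $P_m^0$. Take any weights $w_i'$ between $\frac12k^{-8}e^{-2mg(t_i)}$ and $k^{-8}e^{-2mg(t_i)}$. For $\deg R<2m$, the functional
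\[
\mathcal L(R)=\int R\,dG_p-\sum_iw_i'R(t_i)
\]
is within $k^{-6}\max_I|R|$ of $\int R\,dG_0$. By \eqref{ass} and a Legendre expansion, $\max_IP^2\le Ck^2\int P^2dG_0$ for $\deg P<m$. The forms $\mathcal L(P^2)$ and $\mathcal L(\theta P^2)$ thus differ from those of $G_0$ by $O(k^{-4})\int P^2dG_0$.

In particular $\mathcal L(P^2)$ is positive definite. By Gaussian quadrature, $\mathcal L$ is represented by a unique positive measure with $m$ atoms $\bm x$, the eigenvalues of the second form relative to the first. By the min--max principle, the ordered $x_i$ are within $O(k^{-4})$ of the ordered zeros of $P_m^0$. Hence
\[
\prod_j|t_i-x_j|\ge|P_m^0(t_i)|/C.
\]
The weight at $x_i$ is $\mathcal L(P^2)$, where $P$ is the Lagrange polynomial with $P(x_i)=1$. Since $\max_I|P|\ge e^{-mg(x_i)}\ge1/2$, this weight is at least $1/(Ck^2)$. The product of $\Delta(\bm x)^2$ and these weights is the Hankel determinant of $\mathcal L$, which equals $(1+o(1))\prod_{j<m}Z^0_{2j}$. Thus $\Delta(\bm x)^2=\rho^{k^2}e^{o(k^2)}$.

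\emph{Step 3: integration.} Together the $m+N$ atoms form a probability measure with the same first $2m-1$ moments as $G_p$. For fixed $(\bm t,\bm w')$, change variables from $\bm x$ and its weights to these moments. The Jacobian is $\rho^{2k^2}e^{o(k^2)}$, which cancels the corresponding factor in the volume of Step 1. Integrating over the moments and over $\bm w'$, and using \eqref{sel}, we bound the left side of \eqref{mass} from below by $e^{o(k^2)}\prod_{l\le l_0}s_l$ times
\[
4^{\zeta(m+N)^2/2}\rho^{\zeta k^2/2}\int|\Delta(\bm t)|^\zeta\prod_{i=1}^N\eta(t_i)\,|P_m^0(t_i)|^\zeta e^{-2\gamma mg(t_i)}\,d\bm t.
\]
If $\tau=0$, this is \eqref{mass}. Otherwise apply Jensen's inequality, with the $t_i$ independent and distributed as $\tau/|\tau|$ conditioned on the allowed set. The excluded set has length $O(k^{-2})$. So the conditioned densities are uniformly bounded, and their logarithmic potentials converge uniformly to the continuous potential of $\tau/|\tau|$. As the zeros of $P_m^0$ follow $\mu$, the logarithm of the integral is at least
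\[
k^2\Big\{\frac\zeta2\iint\log|x-t|\,d\tau\,d\tau+\zeta\int(g+\log\rho)\,d\tau-2\gamma\int g\,d\tau-o(1)\Big\}.
\]
Adding the logarithm of the prefactor gives $-k^2\cI(\mu+\tau)-o(k^2)$. \qed

\subsection*{A.7: Proof of Lemma \ref{l:up}}

Since $p\in\cT$, we have $p_l>0$ for $l\le2h$, so $M>h$. As $A$ is large, Lemma \ref{l:norm}(a) gives $\int T_h^2dG\le2$. Together with $|T_h|\ge e^{hg}/2$ outside $I$, this bounds the weights.

Let $P_h$ be the $h$th orthogonal polynomial of $G$. By (C3), its zeros are within $O(1/L)$ of those of $P_h^0$, so their empirical distribution tends to $\mu$. Between consecutive zeros $x,x'$ there is an atom of $G$. Otherwise $P_h^2/((\theta-x)(\theta-x'))$ would be nonnegative on the support, not identically zero there, and of integral zero by orthogonality. Since $h/k\to1$, every limit of $\nu_G$ dominates $\mu$.

By (C3), $\Delta^2W\le\prod_{j=1}^{m-1}p_{2j}$. So the density \eqref{dens} is at most
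\[
c_m(\Delta^2)^{\zeta/2-1/m}W^{\gamma-1/m}\prod_{j=1}^{m-1}p_{2j}^{1/m-1}.
\]
Substitute $\Delta^2=4^{-m(m-1)}e^{-E(\bm\theta)}$ and $c_m=4^{\zeta m(m-1)/2}m^{O(m)}$. The factors with $2j\le l_0$ contribute at most $C^k$. By Lemma \ref{l:lik}(c), the integral of $e^{\ell_n}$ over $u$ is at most $\cC_ne^k$. The remaining factors integrate over $v$ to at most $m^m$. This gives \eqref{up}. \qed

\subsection*{A.8: Proof of Lemma \ref{l:fine}}

Put $W_m=(S/m)^m$ and
\[
a_m=\Pi(M=m)\,c_m\Phi_m^{\zeta/2}W_m^\gamma\,\exp\Big\{k\int\log\eta\,d\mu\Big\}\prod_{j=1}^h\frac{q^0_{2j}}{p^0_{2j}}.
\]
The formula for $a_{m+1}/a_m$ follows from \eqref{sel}. The key identity is
\[
\Phi_mW_m=\prod_{j=0}^{m-1}2S\rho^{2j}.
\]
It says that the Fekete bound for $\Delta^2$ and an entropy bound for $W$ multiply to the Szeg\H o asymptotics for $\Delta^2W$.

\emph{Proof of (a).} Along any sequence in $\cN'$ we have $\nu_G\to\mu$ and $G\to G_0$ weakly. The estimates below hold along every such sequence, and are therefore uniform.

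Since $\log\eta$ is upper semicontinuous and bounded above, $\sum_i\log\eta(\theta_i)\le k\int\log\eta\,d\mu+o(k)$. Next,
\[
\frac1m\sum_i\log(mw_i)=-\mathrm{KL}\Big(\frac1m\sum_i\delta_{\theta_i}\,\Big\|\,G\Big).
\]
Joint lower semicontinuity of the divergence therefore gives
\begin{equation}\label{ent}
W\le W_me^{o(k)}.
\end{equation}

Let $N$ be the number of atoms outside $(a,b)$. By \eqref{inner}, $N\le m-k+7=o(k)$. Let $P$ be the monic polynomial whose roots are the other atoms. By upper semicontinuity of the logarithmic kernel,
\[
\max_{[0,1]}|P|\le\exp\{(m-N)(g_*+\log\rho+o(1))\}.
\]
Use \eqref{fek} for pairs of inner atoms, this bound for mixed pairs, and the bound $1$ for pairs of outer atoms. As $N^2=o(k)N$, we obtain
\begin{equation}\label{disc}
\Delta^2\le\Phi_m\exp\{2kN(g_*+o(1))+o(k)\}.
\end{equation}

For $j\le h$ we have $Z_{2j}=Z_{2j}^0(1+O(k/L))$. For $j>h$ we have $Z_{2j}\le Z_{2h}p_{2j}$. Moreover $(m-h)^2=o(k)(1+|m-k|)$, because $k-h=O(\sqrt k/\log k)$. Hence (C3) and \eqref{sz} give
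\begin{equation}\label{han}
\Delta^2W\le\Phi_mW_m\,e^{o(k)(1+|m-k|)}\prod_{h<j<m}p_{2j}.
\end{equation}

In \eqref{dens}, write $|\Delta|^\zeta W^\gamma=(\Delta^2W)^\delta(\Delta^2)^{\zeta/2-\delta}W^{\gamma-\delta}$ and apply \eqref{ent}--\eqref{han}. On $\cN'$, the joint prior density of $(M,p)$ is then at most
\[
a_m\exp\{(\zeta-2\delta)g_*k(m-k+7)+o(k)(1+|m-k|)\}\prod_{h<j<m}p_{2j}^{\delta-1}.
\]
Since $d(v)\ge\sqrt n\,e_m$, Lemma \ref{l:lik}(c) bounds the integral of $e^{\ell_n}$ over $u$ by $\cC_n\exp\{-(1-o(1))ne_m^2/2+o(k)\}$. The last product integrates over $v$ to at most $C^{m-h}$. This proves the first claim. If $\min w_i\le n^{-1/2}$, replace \eqref{ent} by
\[
W\le n^{-1/2}(m-1)^{-(m-1)}\le C^kn^{-1/2}W_m.
\]

\emph{Proof of (b).} Let $G^*$ attain $e_j$, with canonical moments $p^*=(u^*,v^*)$. By Lemma \ref{l:quad}(c), it has $j$ atoms, all in $I$. We first show that
\begin{equation}\label{star}
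L^{-C}\le Z_l^*/\rho^l\le L^C,\qquad l<2j.
\end{equation}
The upper bound follows from Lemma \ref{l:norm}(b). The lower bound holds for $l\le l_1$, since $p^*\in\cT$. For $h<i<j$, setting $p^*_{2i}=0$ produces a measure with $i$ atoms. By \eqref{path} and Lemmas \ref{l:norm}(c) and \ref{l:quad},
\[
\frac{L^CZ_{2i}^*}{\rho^{2i}s_{2i}}\ge\sqrt n\,(e_i-e_j)\ge\tfrac12\sqrt n\,e_i\ge\frac{L^{-C}}{s_{2i}}.
\]
Odd indices follow because $z^*_{2i+1}\ge a$. This proves \eqref{star}. Consequently $p_l^*\ge L^{-C}$ for $l\le2j-1$, and $q_l^*\ge L^{-C}$ for $l\le2j-2$.

Let $v$ range over the box $p_l^*-L^{-A_3}\le p_l\le p_l^*$, $l_0<l<2j$, with $A_3$ large. The box has dimension $O(\sqrt k/\log k)$, so its volume is $e^{-o(k)}$. On it, \eqref{path} and \eqref{star} bound the derivatives of $G_{u^*,v}$ in these coordinates by $L^C$ in the norm $\|\cdot\|_n$, with $C$ independent of $A_3$. Hence $d(v)\le\sqrt n\,e_j+1$.

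For $v$ in the box and $u\in U_v$, we have $(u,v)\in\cT$ and $z_l/z_l^*=1+O(1/L)$ for $l<2j$. By (C3), all atoms of $G_{u,v}$ are within $O(1/L)$ of $I$. So \eqref{fek}, applied to the enlarged interval, gives $\Delta^2\le\Phi_je^{o(k)}$. In the product $\Delta^2W=\prod Z_{2i}$, only $O(\sqrt k/\log k)$ factors have $i>h$. By \eqref{sz} and \eqref{star},
\[
\Delta^2W\ge\Phi_jW_je^{-o(k)}.
\]
In particular $\Delta^2\ge\rho^{k^2}e^{-o(k^2)}$. By \eqref{lsc} and the minimality of $\mu$, this forces $\nu_G\to\mu$, so \eqref{ent} holds. The three inequalities together give
\[
\Delta^2=\Phi_je^{o(k)},\qquad W=W_je^{o(k)}.
\]
Finally, $\log\eta$ is continuous near $I$, and $\prod_{h<i<j}q_{2i}/p_{2i}\ge e^{-o(k)}$. The joint prior density is therefore at least $a_je^{-o(k)}$ on this set. Integrating over $u$ by Lemma \ref{l:lik}(c), and then over $v$, proves (b). \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
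Beraha, M., Argiento, R., Camerlenghi, F. and Guglielmi, A. (2025). Bayesian mixture models with repulsive and attractive atoms. arXiv:2302.09034.

Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. \emph{ICML}. arXiv:2007.04470.

Cremaschi, A., Wertz, T. M. and De Iorio, M. (2023). Repulsion, chaos and equilibrium in mixture models. arXiv:2306.10669.

Dette, H. and Studden, W. J. (1997). \emph{The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis}. Wiley.

Dragnev, P. D. and Saff, E. B. (1997). Constrained energy problems with applications to orthogonal polynomials of a discrete variable. \emph{J. Anal. Math.} 72.

Flajolet, P. (1980). Combinatorial aspects of continued fractions. \emph{Discrete Math.} 32.

Gamboa, F., Nagel, J. and Rouault, A. (2016). Sum rules via large deviations. \emph{J. Funct. Anal.} 270.

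Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29.

Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Harish-Chandra (1957). Differential operators on a semisimple Lie algebra. \emph{Amer. J. Math.} 79.

Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems}. Interscience.

Killip, R. and Nenciu, I. (2004). Matrix models for circular ensembles. \emph{Int. Math. Res. Not.} 2004.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Miller, J. W. and Harrison, M. T. (2018). Mixture models with a prior on the number of components. \emph{J. Amer. Statist. Assoc.} 113.

Ohn, I. and Lin, L. (2023). Optimal Bayesian estimation of Gaussian mixtures with growing number of components. \emph{Bernoulli} 29.

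Petralia, F., Rao, V. and Dunson, D. B. (2012). Repulsive mixtures. \emph{NIPS}. arXiv:1204.5243.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Quinlan, J. J., Quintana, F. A. and Page, G. L. (2021). On a class of repulsive mixture models. \emph{TEST} 30.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. \emph{J. R. Stat. Soc. B} 73.

Saff, E. B. and Totik, V. (1997). \emph{Logarithmic Potentials with External Fields}. Springer.

Simon, B. (2011). \emph{Szeg\H o's Theorem and Its Descendants}. Princeton University Press.

Song, Z. et al.\ (2025). Repulsive priors via mixtures of projection determinantal point processes. arXiv:2510.08838.

Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.

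Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.

Xie, F. and Xu, Y. (2020). Bayesian repulsive Gaussian mixture model. \emph{J. Amer. Statist. Assoc.} 115.
\endgroup

\end{document}
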